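# Riemannian Score-Based Generative Modelling without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian score-based generative models (RSGMs) on compact manifolds usually noise the data with Brownian motion. Their guarantees depend on the spectral gap of the manifold, which can be exponentially small in the dimension $d$, and they do not cover non-compact manifolds. We show that this dependence is unavoidable for Brownian noising, and that another noising process removes it. First, we construct spheres of uniformly bounded geometry on which every sampler needs $\Omega(2^d)$ evaluations of the Brownian score, even when the score error is $2^{-d}$. Second, we prove that Langevin noising towards a concentrated normal distribution needs only $\widetilde O((d+KR^2)^3/\epsilon^2)$ evaluations. This holds on every complete manifold with $\mathrm{Ric}\ge -K$, for arbitrary data in a ball of radius $R$. In particular, the two noising processes originally proposed for RSGMs are exponentially separated.

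## 1 Introduction

Score-based generative models corrupt data with a diffusion and generate samples by simulating its time reversal, whose drift is learned (Song et al., 2021). In $\mathbb R^d$, about $d$ evaluations of an $L^2$-accurate score suffice for essentially any data distribution (Benton et al., 2024).

De Bortoli et al. (2022) carried this construction to Riemannian manifolds. They proposed Langevin noising towards a normal distribution on general manifolds, and Brownian noising on compact ones. They proved convergence in the second case only. Xu et al. (2026) improved that result to a bound polynomial in the dimension, in bounds on the geometry, and in $1/\lambda_1$, where $\lambda_1$ is the spectral gap of the Laplacian. Bounded geometry allows $\lambda_1$ to be exponentially small in $d$, and hyperbolic space has no uniform distribution at all. It has therefore remained open whether RSGMs scale polynomially on general manifolds.

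We show that the answer depends on the noising process. With Brownian noising it is negative, whatever the sampler (Theorem 4.1). With Langevin noising of small enough variance it is positive on every complete manifold with Ricci curvature bounded below (Theorem 3.1).

The obstacle to the positive result is that the Langevin drift is rough. For the Riemannian normal it jumps across the cut locus. The score is then discontinuous and the Bakry–Émery curvature is unbounded below. Our analysis of the sampler never differentiates the drift.

## 2 Riemannian Score-based Generative Modelling

Let $\mathcal M$ be a complete connected Riemannian manifold without boundary, of dimension $d\ge2$. Let $U$ be locally Lipschitz, normalized so that $\pi=e^{-U}\mathrm{Vol}$ is a probability measure. The noising process is
$$
\mathrm d\mathbf X_t=-\tfrac12\nabla U(\mathbf X_t)\,\mathrm dt+\mathrm d\mathbf B_t,\qquad \mathbf X_0\sim p_0, \tag{1}
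$$
where $\mathbf B$ is Brownian motion on $\mathcal M$. Brownian noising is the case of constant $U$. If $p_t$ is the density of $\mathbf X_t$, the time reversal from a horizon $T$ is
$$
\mathrm d\mathbf Y_t=\{\tfrac12\nabla U+\nabla\log p_{T-t}\}(\mathbf Y_t)\,\mathrm dt+\mathrm d\mathbf B_t. \tag{2}
$$

Since $p_0$ may be singular, one stops at a small noise level $\delta>0$. The score is replaced by a measurable vector field $\hat s$, with error
$$
\varepsilon_{\rm sc}^2=\int_\delta^T\mathbb E\,|\hat s(t,\mathbf X_t)-\nabla\log p_t(\mathbf X_t)|^2\,\mathrm dt. \tag{3}
$$
The cost of a sampler is its number of evaluations of $\hat s$. The exponential map and a sample from $\pi$, which do not depend on the data, are taken as given. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 3 RSGMs on complete manifolds

### 3.1 Noising towards a concentrated normal

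Fix $o\in\mathcal M$ and $\gamma>0$. Write $r=\mathrm{dist}(o,\cdot)$, and let $h_t$ be the heat kernel of $\frac12\Delta$.

**Assumption A1.** $\mathrm{Ric}\ge-K$ with $K\ge0$, and $K\gamma^2\le1/4$.

**Assumption A2.** The reference distribution $\pi$ is one of the following.

- **(a)** The *heat-kernel normal* $h_{\gamma^2}(o,\cdot)\,\mathrm{Vol}$, with no further condition on $\mathcal M$.
- **(b)** The *Riemannian normal* $U=r^2/(2\gamma^2)+\mathrm{const}$ (Pennec, 2006). Here, with $\varrho=3\sqrt d\,\gamma$, we require that the injectivity radius at $o$ exceed $\varrho$, and that the sectional curvature be at most $\varrho^{-2}$ on $B(o,\varrho)$.
- **(c)** On hyperbolic space, the *wrapped Gaussian*, which is the image of $\mathrm N(0,\gamma^2\mathrm{Id})$ under $\exp_o$.

Choices (b) and (c) are those of De Bortoli et al. (2022). The condition in (b) concerns a single ball and holds on any manifold for small $\gamma$. It is automatic on Hadamard manifolds, such as the positive definite matrices.

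### 3.2 Approximate sampling of the reverse process

We simulate (2) by a geodesic random walk with random step sizes. Let $\delta\le\gamma^2/e$, $T\ge\gamma^2$ and $N\ge1$, and set
$$
S=\int_\delta^T\frac{\mathrm dt}{t\wedge\gamma^2}=\log\frac{\gamma^2}{\delta}+\frac T{\gamma^2}-1,\qquad \kappa=\frac S{2N},\qquad \eta(t)=\sqrt{\kappa\,(t\wedge\gamma^2)} .
$$
Let $\tau$ solve $\tau'=-2\eta(\tau)^2$ with $\tau(0)=T$, so that $\tau(N)=\delta$. Write $\mathrm{clip}(a)=a/\max(1,|a|)$. We set $\nabla U=0$ on the null set where it is undefined.

> **Algorithm 1** (Geodesic random walk with Poisson steps)
>
> 1. Draw the points $u_1<\dots<u_n$ of a unit-rate Poisson process on $[0,N]$. Set $u_0=0$, $u_{n+1}=N$ and $t_k=\tau(u_k)$.
> 2. Draw $Y_0\sim\pi$ and set $a_0=0$.
> 3. For $k=0,\dots,n$:
>    - if $k\ge1$, set $a_k=\mathrm{clip}\big[\eta(t_k)\{2\hat s(t_k,Y_k)+\nabla U(Y_k)\}\big]$;
>    - draw a standard Gaussian $Z_k$ in $T_{Y_k}\mathcal M$;
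>    - set $Y_{k+1}=\exp_{Y_k}\big[(Z_k+a_k)\int_{u_k}^{u_{k+1}}\eta(\tau(u))\,\mathrm du\big]$.
> 4. Return $Y=Y_{n+1}$.

The number of score evaluations is Poisson with mean $N$.

### 3.3 Convergence results

**Theorem 3.1.** *Assume A1 and A2. Let $p_0$ be any probability measure supported in $\{r\le R\}$, and put $\Lambda=d\log(\gamma^2/\delta)+R^2/\gamma^2$. Then the output of Algorithm 1 satisfies*
$$
\mathrm{TV}(\mathcal L(Y),p_\delta)\le C\Big(\sqrt\Lambda\,e^{-cT/\gamma^2}+\varepsilon_{\rm sc}+\sqrt{\Lambda^3S^3/N}\Big).
$$
*Moreover, $\mathbf W_2(p_\delta,p_0)\le C\sqrt{\delta\,(d+R^2/\gamma^2)}$.*

The proof occupies Apps. C–E. Take (a) with $\gamma^{-2}=\max(4K,R^{-2})$ and $T=C\gamma^2\log(\Lambda/\epsilon)$. An error of $\epsilon+C\varepsilon_{\rm sc}$ is then reached with
$$
N=\widetilde O\big((d+KR^2)^3/\epsilon^2\big),
$$
where $\widetilde O$ hides logarithms, including all dependence on $\delta$. No compactness, spectral gap, injectivity radius, sectional curvature or regularity of $\hat s$ is involved. On Hadamard manifolds the same count holds for (b).

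In flat space the radius of the data enters only through a logarithm. In negative curvature a power of it is needed.

**Proposition 3.2.** *On the hyperbolic plane, use (b) with $\gamma=1/2$, $\delta=R^{-3}$, $T=R$ and $R$ large. Suppose that a sampler with at most $N$ evaluations achieves $\mathrm{TV}(\mathcal L(Y),p_\delta)\le1/2$ for all $p_0$ supported in $\{r\le R\}$ and all $\hat s$ with $\varepsilon_{\rm sc}\le1/R$. Then $N\ge cR/\log R$.*

The proof is in App. F.2.

## 4 RSGMs on compact manifolds

We now turn to Brownian noising. A *sampler* is any randomized procedure that evaluates $\hat s$ at adaptively chosen pairs $(t,x)$ and returns a point. It knows the manifold and has unlimited computing power. We measure tensors in operator norm.

**Theorem 4.1.** *For every sufficiently large $d$ there is a Riemannian manifold $\mathcal M_d$, diffeomorphic to $\mathbb S^d$, with the following properties.*

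1. *Its diameter is at most $4$, its injectivity radius is at least $c$, and $|\nabla^k\mathrm{Rm}|\le C(k)$ for all $k\ge0$, uniformly in $d$.*
2. *It carries smooth positive probability densities $p_0^i$, $1\le i\le2^d$, with smooth estimates $\hat s^i$ of their Brownian scores. The error (3), taken over all of $(0,\infty)$, satisfies $\varepsilon_{\rm sc}\le2^{-d}$.*
3. *If a sampler makes at most $2^d/50$ evaluations in expectation on each $\hat s^i$, then for some $i$ and all $t\in[0,1]$ its output satisfies*
$$
\mathrm{TV}(\mathcal L(Y),p^i_t)\ge1/2,\qquad \mathbf W_1(\mathcal L(Y),p^i_t)\ge1/200 .
$$

The proof is in App. F.1. The manifold is a round sphere with $2^d$ small bulbs behind necks of constant width, and the data lie almost entirely in one bulb. Slow mixing alone would not give the result, because the sampler can jump to any noise level for free. The point is that, over all noise levels together, the score is negligible away from the correct bulb.

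**Corollary 4.2.** *On $\mathcal M_d$, use the Riemannian normal with $\gamma^2=c/d$. For every $p_0$ and $\epsilon\in(0,1/2)$, Algorithm 1 with suitable $\delta,T$ and $N=Cd^3\epsilon^{-2}\log^6(d/\epsilon)$ achieves $\mathbf W_1(\mathcal L(Y),p_0)\le\epsilon+C\varepsilon_{\rm sc}$.*

*Proof.* We have $K\le Cd$ and $R\le4$, and A1 and A2(b) hold for small $c$. Apply Theorem 3.1 with $\delta=c\epsilon^2\gamma^2$ and $T=C\gamma^2\log(d/\epsilon)$, and use $\mathbf W_1\le4\,\mathrm{TV}$. ∎

| Result | Noising | Manifold | Score evaluations |
|---|---|---|---|
| Xu et al. (2026) | Brownian | compact, bounded geometry | $\mathrm{poly}(d,1/\delta)/(\lambda_1\epsilon)^2$ |
| Theorem 4.1 | Brownian | $\mathcal M_d$, bounded geometry | more than $2^d/50$ for any sampler |
| Corollary 4.2 | Langevin | $\mathcal M_d$ | $\widetilde O(d^3/\epsilon^2)$ |
| Theorem 3.1 | Langevin | complete, $\mathrm{Ric}\ge-K$ | $\widetilde O((d+KR^2)^3/\epsilon^2)$ |

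*Table 1: Cost of sampling under the two noising processes.*

## 5 Related work

**Convergence on manifolds.** The closest result is that of Xu et al. (2026). Theorem 4.1 shows that its factor $\lambda_1^{-2}$ cannot be replaced by a polynomial in the other parameters. Cheng et al. (2022) bound the error of geodesic random walks for Lipschitz drifts under two-sided curvature bounds. Guan et al. (2026) analyse flow matching on compact and Hadamard manifolds, assuming control of derivatives of the learned field. For positive definite matrices they already use a Riemannian normal prior with variance of order $1/d$, and their bound involves exponential moments of the data. We know of no earlier polynomial guarantee for RSGMs on general non-compact manifolds.

**Query lower bounds.** Xun and Price (2026) proved a lower bound $\widetilde\Omega(\sqrt d)$ in Euclidean space. Like them, we couple the sampler to a run on an uninformative oracle. Our manifold is a many-bulb version of the dumbbell in Cheeger (1970). The counting argument for Proposition 3.2 follows an idea of Hamilton and Moitra (2021).

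**Velocity-jump processes.** Algorithm 1 is a drifted form of the transport process of Pinsky (1976). First-order correctors are classical in diffusion limits, and our use of dissipation in the velocity is in the spirit of Dolbeault et al. (2015). Bencheikh and Jourdain (2022) treat measurable Euclidean drifts with a randomized Euler scheme. Kong et al. (2026) also alternate velocity updates with geodesic motion, but learn a score on the tangent bundle.

**Functional inequalities.** Lemma C.4 uses the Lyapunov method of Bakry et al. (2008), arranged so that the constant is dimension-free. Lemma D.1 combines a theorem of Liskevich and Perelmuter (1995) with Glaeser's inequality for non-negative functions and Stein's classical gradient interpolation argument.

## 6 Discussion and limitations

Under a Ricci lower bound, bottlenecks and non-compactness do not prevent polynomial-cost sampling from scores, provided the reference distribution is concentrated. The uniform reference can cost an exponential factor.

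We do not claim that the exponent $3$ is optimal. Our proof needs random step sizes and does not cover a fixed grid. Choice (a) requires the vector field $\nabla\log h_{\gamma^2}(o,\cdot)$, which is data-independent but rarely explicit. Choice (b) needs only the logarithm map, at the price of a local condition. The lower bounds concern black-box use of a slightly inexact score. Finally, we do not address the cost of learning the score.

---

# Supplementary material

## A Organization and notation

App. B lists the published results we use. App. C studies the noising process, App. D bounds the score, and App. E completes the proof of Theorem 3.1. App. F proves the lower bounds.

Dividing both the metric and time by $\gamma^2$ leaves $\Lambda$, $S$, $\varepsilon_{\rm sc}$ and the algorithm unchanged. **In Apps. B–E we therefore take $\gamma=1$ and $K\le1/4$.** We write
$$
V=\mathrm{Vol}\,B(o,\sqrt d),\qquad f_t=p_te^U,\qquad \ell_t=\log f_t,\qquad I_t=\mathbb E_{p_t}|\nabla\ell_t|^2 .
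$$
A dot denotes $\partial_t$, and $\|\cdot\|_q$ is the norm of $L^q(\pi)$. In Apps. D and E, two-tensors carry the Hilbert–Schmidt norm.

## B Preliminaries

**(P1) Comparison.** Let $r_x=\mathrm{dist}(x,\cdot)$. Laplacian comparison gives
$$
\tfrac12\Delta r_x^2\le d+\sqrt{dK}\,r_x\le\tfrac54d+\tfrac14r_x^2,
$$
both off the cut locus and in distributions. Itô's formula for $r_x^2$ holds with an extra non-increasing term from the cut locus (Kendall, 1987). Bishop–Gromov comparison gives $\mathrm{Vol}\,B(x,b)\le e^{2\sqrt d\,b}\,\mathrm{Vol}\,B(x,\sqrt d)$ for $b>0$. Integrating over $b$ yields
$$
\textstyle\int e^{-\beta r^2}\,\mathrm{dVol}\le2Ve^{2d/\beta},\qquad\beta>0. \tag{4}
$$

**(P2) Li and Yau (1986).** Positive solutions of $\dot u=\frac12\Delta u$ satisfy $|\nabla\log u|^2-2\Delta u/u\le Cd(1+1/t)$. For $0<s<t$,
$$
u_s(x)\le u_t(y)\,(t/s)^{Cd}\exp\{\mathrm{dist}(x,y)^2/(t-s)+Cd(t-s)\}.
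$$

**(P3) Kotschwar (2007).** If moreover $u\le A$, then $t|\nabla\log u_t|^2\le C\log(A/u_t)$ for $t\le1$.

**(P4) Log-Sobolev inequalities.** We say that $\nu$ satisfies LSI if $\mathrm{Ent}_\nu(\phi^2)\le C\int|\nabla\phi|^2\mathrm d\nu$ with a universal $C$. LSI implies the corresponding Poincaré inequality. It holds in each of the following cases.

- $\nu=h_1(o,\cdot)\mathrm{Vol}$ (Bakry et al., 2014, Theorem 5.5.2).
- $\nu\propto e^{-U}\mathrm{Vol}$ with $\mathrm{Ric}+\nabla^2U\ge1/4$, on $\mathcal M$ or on a compact domain with smooth convex boundary (Bakry–Émery; see Kolesnikov and Milman, 2015, Theorem 2.1).
- $\nu$ satisfies a Poincaré inequality and $\mathrm{Ent}_\nu(\phi^2)\le C\int(|\nabla\phi|^2+\phi^2)\mathrm d\nu$, both with universal constants (Rothaus; see Bakry et al., 2014, Section 5.1).

**(P5) Liskevich and Perelmuter (1995).** For $1<q\le2$, a symmetric Markov semigroup extends to an analytic semigroup of contractions of $L^q$ on the sector $|\arg z|<\arcsin(2\sqrt{q-1}/q)$.

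The semigroup of (1) is symmetric in $L^2(\pi)$, with generator $L=\frac12(\Delta-\langle\nabla U,\nabla\cdot\rangle)$. We have $\dot f=Lf$ and $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t|\pi)=-I_t/2$.

Suppose $f_{\delta/2}\in L^2(\pi)$, as Lemma C.3 will show. Then $t\mapsto f_t$ is smooth on $(\delta/2,\infty)$ with values in the domain of every power of $L$. By interior elliptic regularity it is smooth with values in $W^{2,m}_{\rm loc}$ for every $m<\infty$. By the parabolic Harnack inequality, $f_t>0$. These facts only need $\nabla U$ to be locally bounded.

## C The noising process

The first lemma is the classical Gaussian estimate, with the dependence on $d$ tracked.

**Lemma C.1.** *For $t\le1$ there is $C_t$, depending only on $t$, such that*
$$
Vh_t(o,\cdot)\le e^{C_td-r^2/(50t)},\qquad Vh_1(o,\cdot)\ge e^{-C(d+r^2)} .
$$

*Proof.* Start $\mathbf B$ at $o$. For $0\le s\le t\le3/2$, put $\beta_s=1/(8(t+s))\ge1/24$. By (P1),
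$$
(\partial_s+\tfrac12\Delta)e^{\beta_sr^2}\le\{\tfrac54d\beta_s+\beta_s(\tfrac14-6\beta_s)r^2\}e^{\beta_sr^2}\le\tfrac54d\beta_se^{\beta_sr^2}.
$$
Hence $\mathbb E\exp\{r(\mathbf B_t)^2/(16t)\}\le e^d$.

Now let $t\le1$. By (P2), $h_t(o,y)\le e^{C_td}h_{3t/2}(o,z)$ for $z\in B(y,\sqrt d)$. Averaging over $z$ gives
$$
h_t(o,y)\,\mathrm{Vol}\,B(y,\sqrt d)\le e^{C_td}\,\mathbb P\big(r(\mathbf B_{3t/2})\ge r(y)-\sqrt d\big)\le e^{C_td-r(y)^2/(48t)} .
$$
By (P1), $V\le e^{2\sqrt d(r(y)+\sqrt d)}\,\mathrm{Vol}\,B(y,\sqrt d)$. Young's inequality now gives the upper bound.

For the lower bound, $h_{1/2}(o,\cdot)$ gives mass at least $1/2$ to $B(o,4\sqrt d)$, whose volume is at most $e^{8d}V$. On this ball, $h_{1/2}(o,\cdot)\le e^{C(d+r(y)^2)}h_1(o,y)$ by (P2). ∎

**Lemma C.2.** *In each case of A2,*
$$
\tfrac{r^2}{50}-Cd\le U-\log V\le C_1(d+r^2),\qquad|\nabla U|^2\le C(d+r^2),\qquad2\Delta U\le|\nabla U|^2+Cd, \tag{5}
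$$
*and $\int e^{|\nabla U|^2/C_0}\mathrm d\pi\le e^d$. Here $C_0,C_1\ge1$ are universal.*

*Proof.* (a) The first bound is Lemma C.1. The second is (P3) applied to $u_s=h_{1/2+s}(o,\cdot)\le e^{Cd}/V$. The third is (P2), since $\Delta h_1/h_1=|\nabla U|^2-\Delta U$.

(b) By (4), the normalizing constant lies between $e^{-d/2}V$ and $2e^{4d}V$. Also $|\nabla U|=r$, and (P1) bounds $\Delta U$.

(c) In curvature $-k^2$ we have $(d-1)k^2\le1/4$. The potential is that of (b) plus a constant plus $\omega(r)=(d-1)\log\{\sinh(kr)/(kr)\}$. The function $\omega$ is convex, with $0\le\omega'\le\sqrt d/2$ and $\omega''\le1/12$. The inequality $\coth x\,(\coth x-1/x)\le1$ gives $\Delta\omega(r)\le d/4$. So the argument for (b) applies.

Finally, (4) and (5) give $\int e^{r^2/100}\mathrm d\pi\le e^{Cd}$. The last claim follows by Jensen's inequality. ∎

**Lemma C.3.** *We have $\mathbf W_2(p_\delta,p_0)^2\le C\delta(d+R^2)$, and $f_t\le e^{C\Lambda}$ for $t\ge\delta/2$.*

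*Proof.* It suffices to treat $\mathbf X_0=x$ with $r(x)\le R$. By (P1) and (5), the drift of $r_x(\mathbf X_t)^2$ is at most $C(d+R^2+r_x^2)$. Localization and Grönwall's lemma give non-explosion and the first claim.

By Girsanov's theorem, the law of $\mathbf X$ on $[0,t]$ has a density with respect to that of Brownian motion started at $x$. By Itô's formula, in the form (P1) for case (b), its logarithm satisfies
$$
-\tfrac12\!\int_0^t\!\langle\nabla U,\mathrm d\mathbf B\rangle-\tfrac18\!\int_0^t\!|\nabla U|^2\,\mathrm ds\le\tfrac12\{U(x)-U(\mathbf B_t)\}+\tfrac18\!\int_0^t\!(2\Delta U-|\nabla U|^2)\,\mathrm ds .
$$
By (5), it follows that $f_t(y)\le e^{Cdt+(U(x)+U(y))/2}\,h_t(x,y)$.

Take $t_*=1/(25C_1)$ and $t=t_*\delta/2$. By (P2) in the first variable, and then Lemma C.1,
$$
h_t(x,y)\le e^{C\Lambda}h_{t_*}(o,y)\le V^{-1}e^{C\Lambda-C_1r(y)^2/2}.
$$
Together with (5) this gives $f_t\le e^{C\Lambda}$. The Markov property preserves the bound at later times. ∎

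**Lemma C.4.** *In each case of A2, $\pi$ satisfies LSI.*

*Proof.* Cases (a) and (c) are in (P4). For (b), all integrals below are against $\pi$, and $B=B(o,3\sqrt d)$.

Test the bound on $\Delta U$ in (P1) against $\phi^2e^{-U}$, and use $2r|\phi||\nabla\phi|\le\frac14r^2\phi^2+4|\nabla\phi|^2$. This gives
$$
\textstyle\int r^2\phi^2\le\frac52d\int\phi^2+8\int|\nabla\phi|^2, \tag{6}
$$
first for compactly supported Lipschitz $\phi$, and then on $H^1(\pi)$ by density. Taking $\phi=1$ shows that $\pi(B)\ge1/2$.

By Hessian comparison, $\nabla^2U\ge\cot1>1/2$ on $B$, and $\partial B$ is smooth and convex. So the conditioned measure $\pi_B$ satisfies LSI.

*Poincaré inequality.* If $\int_B\phi=0$, then $\int_B\phi^2\le C\int|\nabla\phi|^2$. By (6),
$$
\textstyle(9-\frac52)d\int_{B^c}\phi^2\le\frac52d\int_B\phi^2+8\int|\nabla\phi|^2 .
$$
Hence $\pi$ satisfies a Poincaré inequality with a universal constant.

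*Entropy.* Choose $C$-Lipschitz functions with $\chi_1^2+\chi_2^2=1$, $\chi_1=0$ off $B$, and $\chi_2=0$ on $B(o,2\sqrt d)$. Put $\phi_i=\chi_i\phi$. Entropy is subadditive, so $\mathrm{Ent}_\pi(\phi^2)\le\mathrm{Ent}_\pi(\phi_1^2)+\mathrm{Ent}_\pi(\phi_2^2)$. For the inner piece,
$$
\textstyle\mathrm{Ent}_\pi(\phi_1^2)=\pi(B)\,\mathrm{Ent}_{\pi_B}(\phi_1^2)+\log\frac1{\pi(B)}\int\phi_1^2\le C\int(|\nabla\phi_1|^2+\phi_1^2).
$$

For the outer piece, $r^2\ge4d$ on its support. So (6) gives $\int(d+r^2)\phi_2^2\le C\int|\nabla\phi_2|^2$. Let $\pi'=e^{-U'}\mathrm{Vol}$ be the measure of case (a). By its LSI, and by (5) for both $U$ and $U'$,
$$
\begin{aligned}
\mathrm{Ent}_\pi(\phi_2^2)&=\textstyle\mathrm{Ent}_{\pi'}(\phi_2^2e^{U'-U})+\int(U-U')\phi_2^2\\
&\le\textstyle C\int\{|\nabla\phi_2|^2+(d+r^2)\phi_2^2\}\le C\int|\nabla\phi_2|^2 .
\end{aligned}
$$
Thus $\mathrm{Ent}_\pi(\phi^2)\le C\int(|\nabla\phi|^2+\phi^2)$, and (P4) concludes. ∎

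From now on we multiply $\Lambda$ by a universal constant, so that
$$
\Lambda\ge d,\qquad f_t\le e^\Lambda\quad\text{for }t\ge\delta/2 .
$$
Then $\mathrm{KL}(p_\delta|\pi)\le\Lambda$. Entropy dissipation, LSI and Pinsker's inequality give
$$
\textstyle\int_\delta^TI_t\,\mathrm dt\le2\Lambda,\qquad\mathrm{TV}(p_T,\pi)\le C\sqrt\Lambda\,e^{-cT}. \tag{7}
$$

## D Regularity of the score

The score $\nabla\log p_t=\nabla\ell_t-\nabla U$ may be discontinuous, but its part $\nabla\ell_t$ has a square-integrable derivative. We first bound time derivatives. This step uses no curvature.

**Lemma D.1.** *For $t\ge\delta$,*
$$
\mathbb E_{p_t}\dot\ell_t^2\le C\Lambda t^{-2},\qquad\|\nabla f_t\|_1\le C\Lambda^{3/4}t^{-1/2},\qquad\|\nabla\dot f_t\|_1\le C\Lambda^{5/4}t^{-3/2}.
$$

*Proof.* Let $q=1+1/\Lambda$, so that $\|f_{t/2}\|_q\le e$. The sector in (P5) contains the open disc of centre $t/2$ and radius $t/(2\sqrt\Lambda)$. Cauchy's estimates give
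$$
\|\partial_t^kf_t\|_q\le e\,k!\,(2\sqrt\Lambda/t)^k,\qquad k\ge0. \tag{8}
$$

Put $\rho=t/(4\sqrt\Lambda)$ and $G=\sum_{k\ge0}\rho^k|\partial_t^kf_t|/k!$. Then $f_t\le G$ and $\|G\|_1\le2e$. Since $f_{t+\rho y}\ge0$, the Taylor series shows that, almost everywhere,
$$
f_t+\rho y\dot f_t+y^2G\ge0
$$
for all rational $y\in[-1,1]$, and hence for all $y\in[-1,1]$. Choosing $y=\pm\sqrt{f_t/G}$ gives $\rho^2\dot f_t^2/f_t\le4G$. Integrating against $\pi$ proves the first bound.

Next let $\phi$ be in the domain of $L$, and let $b>0$. Pairing $L\phi$ with $\mathrm{sgn}(\phi)\{(|\phi|+b)^{q-1}-b^{q-1}\}$ gives
$$
\textstyle(q-1)\int(|\phi|+b)^{q-2}|\nabla\phi|^2\,\mathrm d\pi\le2\|\phi\|_q^{q-1}\|L\phi\|_q .
$$
Apply Cauchy–Schwarz with weight $(|\phi|+b)^{2-q}$ and let $b\to0$. This yields $\|\nabla\phi\|_1^2\le2\Lambda\|\phi\|_q\|L\phi\|_q$. Take $\phi=f_t$ and $\phi=\dot f_t$, and use (8). ∎

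**Lemma D.2.** *We have*
$$
\int_\delta^T(t\wedge1)\,\mathbb E_{p_t}\big[|\nabla^2\ell_t|^2+|\nabla\ell_t|^4+|\nabla U|^4\big]\,\mathrm dt\le C\Lambda^3S .
$$

*Proof.* Fix $t$ with $I_t<\infty$ and drop it from the notation. Let $\|\cdot\|$ be the norm of $L^2(p)$. By Lemma C.2, $\mathbb E_pe^{|\nabla U|^2/C_0}\le e^{2\Lambda}$. Therefore
$$
\|(|\nabla U|^2-2C_0\Lambda)_+\|\le C,\qquad\mathbb E_p|\nabla U|^4\le C\Lambda^2. \tag{9}
$$
The equation $\dot f=Lf$ can be written in the two forms
$$
\Delta\ell=2\dot\ell-|\nabla\ell|^2+\langle\nabla U,\nabla\ell\rangle,\qquad\mathrm{div}(p\nabla\ell)=2p\dot\ell. \tag{10}
$$

Let $\chi:\mathcal M\to[0,1]$ be $1$-Lipschitz with compact support. Define the finite quantities
$$
n_1=\|\chi\nabla^2\ell\|,\quad n_2=\|\chi|\nabla\ell|^2\|,\quad n_3=\|\chi|\nabla U||\nabla\ell|\|,\quad\alpha=\|\dot\ell\|+\sqrt I .
$$
Integrate Bochner's formula against the Lipschitz weight $m=p\chi^2$:
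$$
\int m\{|\nabla^2\ell|^2+\mathrm{Ric}(\nabla\ell,\nabla\ell)\}\,\mathrm{dVol}=\int\{\Delta\ell\,\mathrm{div}(m\nabla\ell)-\nabla^2\ell(\nabla\ell,\nabla m)\}\,\mathrm{dVol}.
$$
This identity extends from smooth functions to $\ell\in W^{2,2}_{\rm loc}$ by density.

We have $\nabla m=m\nabla\ell+p\chi(2\nabla\chi-\chi\nabla U)$. Integrating the contribution of $m\nabla\ell$ by parts turns the right-hand side into
$$
\int(\Delta\ell+\tfrac12|\nabla\ell|^2)\,\mathrm{div}(m\nabla\ell)\,\mathrm{dVol}+\mathbb E_p\big[\chi\nabla^2\ell(\nabla\ell,\chi\nabla U-2\nabla\chi)\big].
$$
By (10), $\mathrm{div}(m\nabla\ell)=2p\chi(\chi\dot\ell+\langle\nabla\chi,\nabla\ell\rangle)$. Cauchy–Schwarz gives
$$
n_1^2\le\tfrac14I+2\alpha(2\alpha+\tfrac12n_2+n_3)+n_1(n_3+2\alpha).
$$
This is the first of the following three inequalities:
$$
n_1^2\le C(\alpha^2+n_3^2+\alpha n_2),\qquad n_2\le\sqrt d\,n_1+2\alpha+n_3,\qquad n_3^2\le C(\Lambda I+n_2).
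$$
The second follows from (10) and $|\Delta\ell|\le\sqrt d\,|\nabla^2\ell|$. The third follows from (9).

Combining them gives $n_2^2\le Cd\{\alpha^2+\Lambda I+(1+\alpha)n_2\}$. Since $d\le\Lambda$, we obtain
$$
n_1^2+n_2^2\le C\Lambda^2(1+\alpha^2)\le C\Lambda^2(1+\Lambda t^{-2}+I_t),
$$
where the last step uses Lemma D.1. Let $\chi\uparrow1$, which completeness allows. Then multiply by $t\wedge1$ and integrate, using (7), (9) and $T\le S$. ∎

## E Proof of Theorem 3.1

The Wasserstein bound is in Lemma C.3. For the total variation bound, we compare the algorithm with an approximate solution of its kinetic equation.

**Step 1: the process on $T\mathcal M$.** Equip $T\mathcal M$ with the measure given by $\mathrm{Vol}$ on the base and the standard Gaussian on each fibre. By Liouville's theorem, the geodesic flow preserves this measure. Let $\mathsf X$ be the generator of the flow. Write $\mathsf E_v$ and $\mathrm{Var}_v$ for the mean and variance on a fibre. Functions of $t$ are evaluated at $t=\tau(u)$, and $\iint$ denotes integration over $[0,N]\times T\mathcal M$.

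Algorithm 1 is a Markov process $(x,v)$ in the clock $u$. It follows the flow of $\eta\mathsf X$. At rate one it redraws $v$ from $\mathrm N(a,\mathrm{Id})$, where
$$
a=\mathrm{clip}(\hat a),\qquad\hat a=\eta(2\hat s+\nabla U).
$$
Put $m_a=e^{\langle a,v\rangle-|a|^2/2}$, $J\psi=\mathsf E_v[m_a\psi]$ and $D=\partial_u+\eta\mathsf X$.

Fix a measurable $\phi:\mathcal M\to[0,1]$. Let $\psi(u,x,v)\in[0,1]$ be the expected value of $\phi(Y)$ when the process is at $(x,v)$ at clock time $u$. Conditioning on the next jump shows that $\psi$ is absolutely continuous along flow lines, with $D\psi=\psi-J\psi$. Consequently
$$
D(\psi^2)=\psi^2-J(\psi^2)+\Gamma,\qquad\Gamma(v)=\mathsf E_{v'}\big[m_a(v')\{\psi(v)-\psi(v')\}^2\big].
$$
Note that $0\le\Gamma\le1$ and $\mathsf E_v\Gamma\ge\mathrm{Var}_v\psi$.

**Step 2: an approximate solution.** Define
$$
j=p\nabla\ell=e^{-U}\nabla f,\qquad F=p+\eta\langle j,v\rangle,\qquad a^*=\eta(2\nabla\log p+\nabla U).
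$$
Then $\mathsf E_vF=p$ and $pa^*=\eta(\nabla p+j)$. By (10), $\partial_up=-\eta^2\,\mathrm{div}\,j$. Substituting gives
$$
DF=pm_a-F+\mathcal R_1+\mathcal R_2,
$$
where
$$
\mathcal R_1=\eta^2\{\langle\nabla_vj,v\rangle-\mathrm{div}\,j\}-p\{m_a-1-\langle a^*,v\rangle\},\qquad\mathcal R_2=\langle\partial_u(\eta j),v\rangle .
$$
Two features matter. First, $\mathsf E_v\mathcal R_1=0$. Second, $\nabla j=p\{\nabla^2\ell+(\nabla\ell-\nabla U)\otimes\nabla\ell\}$ contains no second derivative of $U$.

**Step 3: size of the residuals.** Set
$$
\mathcal E_1=\iint\frac{\mathcal R_1^2}p,\qquad\mathcal E_2=\eta(T)\|\nabla f_T\|_1+\iint|\mathcal R_2|,\qquad\mathcal E_3=\iint p\,\eta^4|\nabla\ell|^4 .
$$
Gaussian integration and $|a|\le1$ give
$$
\mathsf E_v\{\langle\nabla_vj,v\rangle-\mathrm{div}\,j\}^2\le2|\nabla j|^2,
$$
$$
\mathsf E_v\{m_a-1-\langle a^*,v\rangle\}^2=|a-a^*|^2+e^{|a|^2}-1-|a|^2\le|a-a^*|^2+|a|^4 .
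$$
Clipping is the projection onto the unit ball. Hence $|a-a^*|$ and $|a|^2/2$ are both at most $|\hat a-a^*|+|a^*|^2$.

Now use $\hat a-a^*=2\eta(\hat s-\nabla\log p)$, $a^*=\eta(2\nabla\ell-\nabla U)$ and $|\mathrm dt|=2\eta^2\mathrm du$. Lemma D.2 gives
$$
\mathcal E_1+\mathcal E_3\le C\varepsilon_{\rm sc}^2+C\kappa\Lambda^3S. \tag{11}
$$
Since $\eta\le\sqrt{\kappa t}$ and $|\dot\eta|\le\sqrt{\kappa/t}$, Lemma D.1 gives
$$
\mathcal E_2\le\eta(T)\|\nabla f_T\|_1+\int_\delta^T\big(|\dot\eta|\,\|\nabla f_t\|_1+\eta\,\|\nabla\dot f_t\|_1\big)\mathrm dt\le C\sqrt\kappa\,\Lambda^{5/4}S. \tag{12}
$$
We may assume that every $\mathcal E_i$ is at most $1$, since otherwise the theorem is trivial by (11) and (12).

**Step 4: duality.** The function $F$ is locally $W^{1,1}$, and both $F$ and $DF$ are integrable by Step 3. So $F$ is absolutely continuous along almost every flow line. Apply the product rule along flow lines and integrate, using invariance of the measure. The jump terms cancel because $\mathsf E_vF=p$, leaving
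$$
\Big[\int\psi F\Big]_{u=0}^{u=N}=\iint\psi(\mathcal R_1+\mathcal R_2),\qquad\Big[\int\psi^2F\Big]_{u=0}^{u=N}=\iint\psi^2(\mathcal R_1+\mathcal R_2)+\iint\Gamma F. \tag{13}
$$

Let $\mathcal D=\iint p\,\mathrm{Var}_v\psi\le N$. We have $\mathsf E_v\mathcal R_1=0$ and $\mathrm{Var}_v(\psi^2)\le4\mathrm{Var}_v\psi$. By Cauchy–Schwarz,
$$
\Big|\iint\psi\mathcal R_1\Big|\le\sqrt{\mathcal D\mathcal E_1},\qquad\Big|\iint\psi^2\mathcal R_1\Big|\le2\sqrt{\mathcal D\mathcal E_1}.
$$

Write $F=p(1+y)$ with $y=\eta\langle\nabla\ell,v\rangle$. The inequality $1+y\ge\frac12-2y^4$ gives $\iint\Gamma F\ge\mathcal D/2-6\mathcal E_3$. The second identity in (13) then yields
$$
\mathcal D/2\le1+\mathcal E_2+2\sqrt{\mathcal D\mathcal E_1}+6\mathcal E_3 .
$$
Hence $\mathcal D\le C$.

Finally, consider the first identity in (13). At $u=N$, $\int\psi F=\int\phi\,p_\delta\,\mathrm{dVol}$. At $u=0$, $\int\psi F$ differs from $\mathbb E\phi(Y)$ by at most $\mathrm{TV}(p_T,\pi)+\eta(T)\|\nabla f_T\|_1$. Taking the supremum over $\phi$ gives
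$$
\mathrm{TV}(\mathcal L(Y),p_\delta)\le\mathrm{TV}(p_T,\pi)+\mathcal E_2+C\sqrt{\mathcal E_1}.
$$
Insert (7), (11), (12) and $\kappa=S/(2N)$. ∎

## F Lower bounds

### F.1 Proof of Theorem 4.1

**Step 1: the manifold.** Let $g_0$ be the unit round metric on $\mathbb S^d$, $d\ge3$, and let $\theta=1/100$. A cap of radius $b$ occupies at most a fraction $b^d$ of the sphere. A maximal $4\theta$-separated set therefore has at least $25^d$ points. Choose $2^d$ of them, let $r_i$ be the distance to the $i$-th, and put
$$
A_i=\{r_i<2\theta\},\qquad\Omega_i=\{r_i<\theta\},\qquad H=\mathbb S^d\setminus\textstyle\bigcup_i\Omega_i .
$$
The caps $A_i$ are disjoint.

Let $\nu>0$ be a small universal constant, chosen in Step 3. Fix a smooth function $\varphi$, independent of $d$, such that

- $0<\varphi\le\sin$ on $(0,2\theta]$;
- $\varphi=\sin$ outside $(\theta/4,\theta)$;
- $\varphi=\nu$ on $[\theta/2,3\theta/4]$.

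In each $A_i$, replace $g_0$ by $g=\mathrm dr_i^2+\varphi(r_i)^2g_{\mathbb S^{d-1}}$. This defines $\mathcal M_d$. Since $cg_0\le g\le g_0$, its diameter is less than $4$.

In $A_i$ we have $g=F_1(y)g_0+F_2(y)\,\mathrm dy^2$, where $y=\cos r_i$ and $F_1,F_2$ are smooth and independent of $d$. The round Hessian of $y$ is $-yg_0$. So all round derivatives of $g$ are bounded in operator norm, uniformly in $d$. The difference of the two connections, and each $\nabla^k\mathrm{Rm}$, are built from these derivatives, $g_0$ and $g^{-1}$ by composition, without traces. They are therefore uniformly bounded too.

In particular, $g$-geodesics have curvature at most $C$ as curves in $\mathbb R^{d+1}$. By Fenchel's theorem, closed geodesics have length at least $c$. Klingenberg's lemma then bounds the injectivity radius from below. This proves claim 1.

Let $\mu$ be the normalized volume of $\mathcal M_d$. In the rest of this proof, densities are relative to $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. On $H$, the measure $\mu$ equals the normalized round measure times a constant in $[1,2]$. Also $\mu(H^c)\le2\cdot50^{-d}$.

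**Step 2: a trace inequality.** Let $\sigma_i$ be the uniform probability measure on $\partial\Omega_i$. We claim that every Lipschitz $w$ with $\mu(w)=0$ satisfies
$$
|\sigma_i(w)|\le C^d\|\nabla w\|+3\cdot50^{-d/2}\|w\|, \tag{14}
$$
with $C$ independent of $\nu$.

Extend $w|_H$ to the round sphere by setting $\tilde w(r,\omega)=w(2\theta-r,\omega)$ in polar coordinates on each $\Omega_k$. The radial and angular parts of the Dirichlet energy carry the weights $\sin^{d-1}r$ and $\sin^{d-3}r$. Both are non-decreasing on $[0,2\theta]$, so the extension at most doubles the energy. It lies in $H^1(\mathbb S^d)$ because points have zero capacity. Writing $w_H$ for the mean of $w$ on $H$, the round Poincaré inequality gives
$$
\textstyle\int_H(w-w_H)^2\,\mathrm d\mu\le\|\nabla w\|^2 .
$$

Let $b(r)$ be the mean of $w-w_H$ on $\{r_i=r\}$. On $[\theta,2\theta]$, the law of $r_i$ under $\mu$ has density at least $\frac14\sin^{d-1}\theta$. Hence
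$$
\textstyle b(\theta)^2\le C\int_\theta^{2\theta}(b^2+b'^2)\,\mathrm dr\le C^d\|\nabla w\|^2 .
$$
Finally, $\mu(H)|w_H|=|\int_{H^c}w\,\mathrm d\mu|\le\mu(H^c)^{1/2}\|w\|$. This proves (14).

**Step 3: the score stays near one bulb.** Let $(\lambda,\xi)$ be the principal Dirichlet eigenpair of $-\frac12\Delta$ on $\Omega_i$. Extend $\xi\ge0$ by zero and normalize it so that $\mu(\xi)=1$.

Consider the test function that equals $1$ for $r_i\le\theta/2$ and decreases linearly to $0$ at $r_i=3\theta/4$. It shows that $\lambda\le C^d\nu^{d-1}$, with $C$ independent of $\nu$. We can therefore fix $\nu$ so that $C^d\sqrt{2\lambda}\le50^{-d/2}$ for all $d\ge3$, where $C\ge1$ is the constant in (14).

The function $\xi$ is radial, so $\frac12\Delta\xi=-\lambda\xi+\lambda\sigma_i$ in distributions. Choose a smooth probability density $q_0$, supported in $\Omega_i$, with $\|q_0-\xi\|\le50^{-d/2}$. Let $q_t$ be its heat flow, and put
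$$
w_t=q_t-\{e^{-\lambda t}\xi+1-e^{-\lambda t}\}.
$$
Then $\mu(w_t)=0$ and $\dot w=\frac12\Delta w+\lambda e^{-\lambda t}(\sigma_i-1)$. Pairing with $2w$ gives
$$
\tfrac{\mathrm d}{\mathrm dt}\|w_t\|^2+\|\nabla w_t\|^2=2\lambda e^{-\lambda t}\sigma_i(w_t).
$$

Let $E^2$ be the supremum of $\|w_t\|^2+\int_0^t\|\nabla w_s\|^2\mathrm ds$ over a bounded interval $[0,t_1]$. By (14) and Cauchy–Schwarz in time,
$$
E^2\le50^{-d}+\big(C^d\sqrt{2\lambda}+6\cdot50^{-d/2}\big)E .
$$
So $E\le8\cdot50^{-d/2}$ for every $t_1$. Outside $\Omega_i$ we have $\nabla q_t=\nabla w_t$, and therefore
$$
\int_0^\infty\!\!\int_{\Omega_i^c}|\nabla q_t|^2\,\mathrm d\mu\,\mathrm dt\le64\cdot50^{-d}. \tag{15}
$$

Define $p_t^i=2^{-d}+(1-2^{-d})q_t$ and $\hat s^i=\zeta_i\nabla\log p_t^i$. Here $\zeta_i$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $\Omega_i$ and supported in $A_i$. Since $p_t^i\ge2^{-d}$, (15) gives $\varepsilon_{\rm sc}^2\le64\cdot25^{-d}\le4^{-d}$. This proves claim 2.

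We also have $\int_{\Omega_i}q_t\,\mathrm d\mu\ge e^{-\lambda t}-\|w_t\|$. So for large $d$, the law $p_t^i$ gives $\Omega_i$ mass at least $0.9$ for all $t\le1$.

**Step 4: the search.** Stop the sampler, with an arbitrary output, if it attempts more than $2^d/5$ evaluations. By Markov's inequality this happens with probability at most $0.1$ on each $\hat s^i$.

Run the stopped sampler on the zero vector field. Its query points and its output meet at most $2^d/5+1$ of the disjoint caps $A_i$. So some cap $A_i$ is met with probability at most $0.2+2^{-d}$. Whenever this cap is not met, the run on $\hat s^i$ with the same randomness is identical, because $\hat s^i$ vanishes outside $A_i$.

Hence the original sampler, run on $\hat s^i$, satisfies $\mathbb P(Y\in A_i)\le0.4$. This gives the total variation bound. The $1$-Lipschitz function $(\theta-\mathrm{dist}(\cdot,\Omega_i))_+$ equals $\theta$ on $\Omega_i$ and vanishes outside $A_i$. Testing against it gives $\mathbf W_1\ge\theta/2$. ∎

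### F.2 Proof of Proposition 3.2

The ball $\{r\le R\}$ contains a $2$-separated set of at least $ce^R$ points. For each such point $x$, let $p_0$ be the point mass at $x$. By Lemma D.2,
$$
\textstyle\int_\delta^T\mathbb E_{p_t}|\nabla\ell_t|^4\,\mathrm dt\le R^{C_2}
$$
for a universal $C_2\ge3$.

Define $\hat s+\nabla U$ to be zero where $|\nabla\ell|>R^{C_2}$. Elsewhere, define it to be $\nabla\ell$ rounded to a grid of mesh $R^{-2}$ in a fixed orthonormal frame. Then $\varepsilon_{\rm sc}^2\le R^{-C_2}+R^{-3}\le R^{-2}$.

As $x$ varies, each query has at most $R^C$ possible answers. For fixed internal randomness, the sampler therefore has at most $R^{CN}$ possible outputs.

By Lemma C.3, $p_\delta$ gives $B(x,1)$ mass at least $3/4$ for large $R$. So $\mathbb P(Y\in B(x,1))\ge1/4$ on the instance $x$. These balls are disjoint, and summing over $x$ gives $ce^R/4\le R^{CN}$. ∎
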